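# Minimax limits of two-part copula quantile regression for semicontinuous outcomes with a cluster-level covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Local minimax bounds are obtained for the semiparametric two-part copula model when each of $n$ clusters supplies one continuous covariate and $m$ conditionally independent semicontinuous outcomes. Under regularity conditions, at a quantile level above the mass at zero and a point with nonzero covariate effect, the minimax mean squared error has order $1/(n\sqrt m)+1/n^2$. Its constant is identified when $n,m\to\infty$ and $m/n^2$ tends to zero or infinity. The probability of a zero is then studied for the nine pairs formed from the Gaussian, Clayton and Frank families, with independence excluded. If either copula is Gaussian, its local minimax risk has order $1/(nm)$, up to a term exponentially small in $n$. Otherwise the order is again $1/(n\sqrt m)+1/n^2$. With a Gaussian occurrence copula, ignoring the positive magnitudes raises this risk to order $1/n$. Fitting the two parts separately can therefore lose an unbounded factor.

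**Keywords:** Clustered data, minimax lower bound, truncation invariance, zero inflation.

## 1 Introduction

Copula-based quantile regression combines a parametric dependence model with unspecified margins. For independent observations, plugging in estimated margins gives root-$n$ estimators of conditional quantiles (Noh et al., 2015; Rémillard et al., 2017). Information bounds and efficient estimators with unknown margins were studied by Klaassen and Wellner (1997) and Chen et al. (2006), also for independent observations.

Outcomes with a mass at zero need an additional model for occurrence. Ling et al. (2022) paired logistic regression with linear quantile regression. Lyu et al. (2026) used a copula for each part, building on the binary model of Mesfioui et al. (2023). They fitted the parts separately, proved weak consistency, and named clustering by hospital or region as a direction for further work.

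Their application suggests a specific form of clustering, since a deprivation index is shared by all residents of an area. Suppose that $n$ areas are sampled, with $m$ outcomes in each. A logistic regression then has $nm$ informative observations. A copula regression also depends on the covariate distribution, from which there are only $n$ draws. It is not evident which sample size governs its accuracy.

The closest theory for clustered copula regression that we know is that of Krupskii et al. (2023). They use a latent cluster factor and parametric margins, and prove asymptotic normality when the average cluster size stays bounded. Krupskii and Joe (2022) estimate latent factors from a growing number of responses, and Olsen and Schafer (2001) give a parametric two-part random-effects model. To our knowledge, minimax rates for the present design have not been obtained.

We give two results for one covariate and outcomes that are independent given that covariate. Both concern small neighbourhoods in a correctly specified model. First, a regular positive conditional quantile has effective sample size $\min(n\sqrt m,n^2)$. Second, for Gaussian, Clayton and Frank copulas, the effective sample size for the probability of a zero depends on the pair. Provided $\log m=o(n)$, it is $nm$ for the Gaussian–Clayton and Gaussian–Frank pairs of Lyu et al. (2026). For their Clayton–Frank pair it is $\min(n\sqrt m,n^2)$. The difference arises because the model uses two covariate margins, one overall and one among positive outcomes, and the occurrence copula ties them together.

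Section 2 treats the conditional quantile. Section 3 examines the three copula families, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 The proposed method

This section describes the sampling scheme, constructs an estimator that exploits replication, and states the matching lower bound.

### 2.1 Clustered semicontinuous outcomes and conditional quantiles

Let $G$ and $F$ be the continuous distribution functions of $X$ and of $Y\mid Y>0$, and let $p=P(Y=0)$. Write $C(v\mid u;\theta_1)$ and $D(v\mid t;\theta_2)$ for the conditional distribution functions of the occurrence and magnitude copulas, both continuous in $v$. With $\eta=(p,\theta_1,\theta_2)$, put
$$
\pi_\eta(u)=C(p\mid u;\theta_1),\qquad T_\eta(u)=\frac1{1-p}\int_0^u\{1-\pi_\eta(s)\}\,ds .
$$
By Bayes' rule, the covariate margin among positive outcomes is $T_\eta\circ G$. The model of Lyu et al. (2026) is therefore
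$$
P(Y\le y\mid X=x)=H_\eta\{F(y)\mid G(x)\},\qquad
H_\eta(v\mid u)=\pi_\eta(u)+\{1-\pi_\eta(u)\}D\{v\mid T_\eta(u);\theta_2\},
\tag{1}
$$
for $y\ge0$. Above the mass at zero, the conditional quantile is $Q(\tau\mid x)=F^{-1}[H_\eta^{-1}\{\tau\mid G(x)\}]$.

We observe independent clusters $(X_i,Y_{i1},\dots,Y_{im})$, $1\le i\le n$. Here $X_i\sim G$, and given $X_i$ the outcomes are independent with law (1). The case $m=1$ is the original sampling scheme. We write $U_i=G(X_i)$, and $\widehat H_i$ for the empirical distribution function of the outcomes in cluster $i$.

Fix $x$, $\tau$ and a centre $(\eta_*,u_*,F_*)$ with $0<u_*<1$, and set $q(u)=F_*^{-1}\{H_{\eta_*}^{-1}(\tau\mid u)\}$. Let $J\subset(0,\infty)$ be a compact interval with $q(u_*)$ in its interior. The class $\mathcal P_\varepsilon$ consists of all $(\eta,G,F)$ such that $F$ has a density $f$ on $J$ and
$$
\max\Big\{\|\eta-\eta_*\|,\ |G(x)-u_*|,\ \sup|F-F_*|,\ \sup_J|f-f_*|\Big\}\le\varepsilon .
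$$
No smoothness of $G$ is required beyond continuity. Throughout,
$$
h=\max(m^{-1/2},n^{-1}),\qquad r^2=\frac hn=\max\Big(\frac1{n\sqrt m},\frac1{n^2}\Big).
$$

### 2.2 The proposed estimator

The construction combines smoothing over covariate ranks (Yang, 1981; Stute, 1984) with a parametric bias correction in the spirit of Hjort and Glad (1995).

**(a)** Take a pilot estimator $\tilde\eta$, and let $\tilde u$ be the proportion of the $X_i$ not exceeding $x$. Project both onto small fixed neighbourhoods of $\eta_*$ and $u_*$. Put $\tilde v=H_{\tilde\eta}^{-1}(\tau\mid\tilde u)$.

**(b)** Moving outward from $x$, label the clusters to its right $1,2,\dots$ and those to its left $-1,-2,\dots$. If one side runs out, continue cyclically. For symmetric probability weights $w_k$ on $1\le|k|\le L$, and $s_k=k/(n+1)$, define
$$
S_w(y)=\sum_kw_k\widehat H_k(y),\qquad
b_w(\eta,v,u)=\sum_kw_k\{H_\eta(v\mid u+s_k)-H_\eta(v\mid u)\}.
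$$

**(c)** Let $\bar w$ be the equal weights with $L=\lceil c_0nh\rceil$, where $c_0=\min(u_*,1-u_*)/4$. With $\inf\emptyset=\max J$, set
$$
\widehat Q=\inf\{y\in J:S_{\bar w}(y)\ge\widehat\tau\},\qquad
\widehat\tau=\tau+b_{\bar w}(\tilde\eta,\tilde v,\tilde u).
\tag{2}
$$

Thus $\widehat Q$ is a sample quantile of neighbouring clusters, taken at a corrected level.

To attain the exact constant, we also use a second weight sequence $w$ and finitely many pairs $(a_l,y_l)$, where $y_l=0$ or $0<F_*(y_l)<1$. The level in (2) becomes
$$
\widehat\tau=\tau+b_{\bar w}(\tilde\eta,\tilde v,\tilde u)-\sum_la_l\{\tilde S_w(y_l)-\tilde S_{\bar w}(y_l)\},
\qquad \tilde S_w(y)=S_w(y)-b_w\{\tilde\eta,\tilde F(y),\tilde u\}.
\tag{3}
$$
Here $\tilde F$ is the empirical distribution function of the positive $Y_{i1}$. For $y_l>0$, its value is projected onto a compact neighbourhood of $F_*(y_l)$ in $(0,1)$. The tuning of (3) depends on the centre and is given in Appendix A.2.

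### 2.3 Minimax risk

**Assumption 2.1.**

(i) For $\eta$ near $\eta_*$ and $u,v\in(0,1)$, the functions $\pi_\eta(u)\in(0,1)$ and $H_\eta(v\mid u)$ are twice continuously differentiable in all arguments, and $\partial_vH_\eta>0$.

(ii) $\pi_{\eta_*}(u_*)<\tau<1$ and $q'(u_*)\ne0$. On $J$, we have $0<F_*<1$, and the density $f_*$ is continuous and positive.

(iii) The Fisher information $I(u)$ for $u$ in the family $H_{\eta_*}(\cdot\mid u)$ is finite and continuous near $u_*$.

(iv) $\mathbb E\|\tilde\eta-\eta\|^4=O(n^{-2})$, uniformly in $m$ and over $\mathcal P_\varepsilon$ for some $\varepsilon>0$.

Condition (ii) places the quantile in the positive part and requires a covariate effect. Conditions (i) and (iii) imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6), and (ii) then forces $I(u_*)>0$. Appendix A.3 verifies (i), (iii) and (iv) for all the families of Section 3.

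Let $\mathcal R_{n,m}(\varepsilon)=\inf\sup_{\mathcal P_\varepsilon}\mathbb E\{\check Q-Q(\tau\mid x)\}^2$, where the infimum is over all estimators $\check Q$.

**Theorem 2.2.** Suppose that Assumption 2.1 holds.

(a) For each sufficiently small $\varepsilon>0$, uniformly over all large $n$ and all $m\ge1$,
$$
\mathcal R_{n,m}(\varepsilon)\asymp\frac1{n\sqrt m}+\frac1{n^2},
$$
and the estimator (2) attains this order.

(b) Let $n,m\to\infty$ with $m/n^2\to0$ or $m/n^2\to\infty$, and put
$$
V_{n,m}=\frac{q'(u_*)^2}{2}\left\{\frac1{n\sqrt{mI(u_*)}}+\frac1{n^2}\right\}.
$$
Then
$$
\lim_{\varepsilon\downarrow0}\liminf\frac{\mathcal R_{n,m}(\varepsilon)}{V_{n,m}}
=\lim_{\varepsilon\downarrow0}\limsup\frac{\mathcal R_{n,m}(\varepsilon)}{V_{n,m}}=1 .
$$

The lower bounds in (a) and (b) hold even if $\eta$ and $F$ are known.

*Proof.* See Appendices A.1 and A.2. ∎

The rate balances two errors. A window of $nh$ clusters has outcome noise of variance $1/(nhm)$, while the unknown spacings of their $U_i$ contribute variance $h/n$.

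## 3 Gaussian, Clayton and Frank models

We now specialize to the families used in the simulations of Lyu et al. (2026), and quantify the cost of plug-in margins and of separate fitting.

### 3.1 Model setting

Each family has a conditional distribution function of the form $\Lambda\{\alpha(v)-z(u)\}$, where $\alpha$ maps $(0,1)$ increasingly onto $\mathbb R$. In this section, $C$ and $D$ each belong to a specified family in Table 1.

**Table 1.** The three families.

| Family | $\Lambda(s)$ | $\alpha(v)$ | $z(u)$ |
|---|---|---|---|
| Gaussian, $0<\theta^2<1$ | $\Phi(s)$ | $\Phi^{-1}(v)/\sqrt{1-\theta^2}$ | $\theta\Phi^{-1}(u)/\sqrt{1-\theta^2}$ |
| Clayton, $\theta>0$ | $(1+e^{-s})^{-1-1/\theta}$ | $-\log(v^{-\theta}-1)$ | $\theta\log u$ |
| Frank, $\theta\ne0$ | $(1+e^{-s})^{-1}$ | $\log\dfrac{1-e^{-\theta v}}{e^{-\theta v}-e^{-\theta}}$ | $\theta u$ |

### 3.2 Performance of the plug-in estimator

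Let $\bar Q$ be the estimator of Lyu et al. (2026, Equation (9)), computed from the pooled data.

**Proposition 3.1.** Let $\eta=\eta_*$, $F=F_*$ and $G(x)=u_*$ satisfy Assumption 2.1(ii), and let $n,m\to\infty$. Suppose that $\bar Q$ uses a root-$n$ consistent estimator of $\eta$. Suppose also that its three estimated margins are distribution functions uniformly within $o_p(n^{-1/2})$ of the pooled empirical ones. If $G(x')-G(x)>0$ is small enough, then the errors of $\bar Q$ at $x$ and $x'$ are not both $o_p(n^{-1/2})$.

*Proof.* See Appendix A.3. ∎

By contrast, (2) has error $O_p(r)=o_p(n^{-1/2})$ at both points.

### 3.3 The probability of a zero

Fix $0<y_1<y_2$, and put $v_l=F(y_l)$ and $\xi=(\eta,v_1,v_2)\in\mathbb R^5$. Choose a centre $\xi_*$ with $0<p<1$ and $0<v_1<v_2<1$. Let $\mathcal Q_\varepsilon$ contain all models (1) with $\|\xi-\xi_*\|\le\varepsilon$, the continuous margins being otherwise arbitrary. Write $\mathcal S_{n,m}=\inf\sup_{\mathcal Q_\varepsilon}\mathbb E(\check p-p)^2$.

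**Theorem 3.2.** Let $\varepsilon>0$ be sufficiently small. Statements (a)–(c) hold uniformly over all large $n$ and all $m\ge1$.

(a) If at least one copula is Gaussian, then for some $c>0$,
$$
\frac1{nm}\lesssim\mathcal S_{n,m}\lesssim\frac1{nm}+e^{-cn}.
$$

(b) If neither copula is Gaussian, then
$$
\mathcal S_{n,m}\asymp\frac1{n\sqrt m}+\frac1{n^2}.
$$

(c) If $C$ is Gaussian, the minimax risk among estimators that use only the $X_i$ and the indicators $\mathbb I(Y_{ij}>0)$ has order $1/n$.

(d) If at least one copula is Gaussian and $n\ge6$ is fixed, there is an estimator of $\eta$ that is consistent at every point of $\mathcal Q_\varepsilon$ as $m\to\infty$.

The upper bounds in (a) and (b) hold for the whole vector $\eta$.

*Proof.* See Appendices A.4–A.6. ∎

**Table 2.** Orders of local minimax risk when $\log m=o(n)$. The quantile column requires Assumption 2.1(ii).

| $(C,D)$ | $Q(\tau\mid x)$ | $p$ |
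|---|---|---|
| Gaussian, Clayton | $(n\sqrt m)^{-1}+n^{-2}$ | $(nm)^{-1}$ |
| Gaussian, Frank | $(n\sqrt m)^{-1}+n^{-2}$ | $(nm)^{-1}$ |
| Clayton, Frank | $(n\sqrt m)^{-1}+n^{-2}$ | $(n\sqrt m)^{-1}+n^{-2}$ |

In the first two rows, estimating $p$ from the occurrence part alone loses a factor of order $m$.

To see the mechanism, plot each cluster's proportions of outcomes at most $y_1$ and at most $y_2$ against its proportion of zeros. As $m$ grows, the points approach a curve. When one copula is Gaussian, this curve determines $\xi$ locally. Otherwise, truncating the covariate distribution changes $p$ while keeping the points on the same curve, so an endpoint must also be estimated.

The estimator in (d) does not use the $X_i$, so it also applies to a latent covariate. This contrasts with the Gaussian random-intercept model, where the number of clusters must grow (Krupskii et al., 2023, Remark 3.1).

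## 4 Concluding remarks

In the design studied here, replication reduces the minimax squared error of a regular positive quantile by a factor of order $\min(\sqrt m,n)$. For the probability of a zero, joint fitting can give a larger gain, and Theorem 3.2 identifies exactly which of the nine pairs permit it.

The lower bounds of Theorems 2.2 and 3.2 remain valid in any larger model, including models with residual dependence within clusters. The upper bounds rely on conditional independence and correct specification. In particular, the rate $1/(nm)$ comes from the functional form of the copulas, and no robustness is claimed for it. The estimators are local, and their finite-sample behaviour has not been examined. Several covariates, smoothness restrictions on $G$, and the exact constants for bounded $m$ or $m\asymp n^2$ are left open.

## Appendix: Proofs

Implied constants never depend on $n$, $m$ or the member of the class.

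We use the van Trees inequality with a squared-cosine prior (Gill and Levit, 1995). Suppose that a model indexed by $|t|\le a$ has a density continuously differentiable in $t$, a centred score, and Fisher information at most $\mathcal I$. Then, for continuously differentiable $g$ and any estimator $\check g$,
$$
\sup_t\mathbb E_t\{\check g-g(t)\}^2\ge\frac{\min_tg'(t)^2}{\mathcal I+10/a^2}.
\tag{4}
$$

### A.1 Lower bounds in Theorem 2.2

Fix $\eta=\eta_*$ and $F=F_*$, and write $I=I(u_*)$. Translate the covariate so that $x=u_*$.

**The term $1/(n\sqrt m)$.** Let $\psi$ be smooth and compactly supported, with $\psi(0)=1$. On $[0,1]$ define
$$
G_t(s)=s+t\psi\{(s-u_*)/\kappa\},\qquad |t|\le a .
$$
If $\kappa$ and $a/\kappa$ are small, these are distribution functions giving members of $\mathcal P_\varepsilon$. The target is $q(u_*+t)$. The information in one cluster is the sum of a covariate term and an outcome term:
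$$
\frac1\kappa\int\frac{\psi'(s)^2}{1+t\psi'(s)/\kappa}\,ds
+m\kappa\int\psi(s)^2\,I\{G_t(u_*+\kappa s)\}\{1+t\psi'(s)/\kappa\}\,ds .
\tag{5}
$$
Take $\kappa=c_1m^{-1/2}$ and $a=c_2\kappa$, with small constants $c_1,c_2$. Then (4) gives $\mathcal R_{n,m}\gtrsim(n\sqrt m+m)^{-1}$, which has order $r^2$ when $m\le n^2$.

Now let $m\to\infty$ with $m/n^2\to0$. Take $\kappa=(mI)^{-1/2}$, and choose $a$ with $\kappa/n\ll a^2\ll\kappa^2$. Then (5) equals $\{1+o(1)\}\kappa^{-1}\int(\psi'^2+\psi^2)$, uniformly in $t$. Hence
$$
\liminf n\sqrt{mI}\,\mathcal R_{n,m}(\varepsilon)\ge q'(u_*)^2\Big/\int(\psi'^2+\psi^2).
$$
Letting $\psi$ approach $e^{-|s|}$ in the Sobolev norm makes the integral tend to $2$.

**The term $1/n^2$.** Fix a small $a<\varepsilon$. For $|t-u_*|\le a$, let $X=x+U-\mathbb I(U\le t)$, with $U$ uniform. Its distribution function $G_t$ is continuous, and satisfies $G_t(X)=U$ and $G_t(x)=t$.

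The joint law of the $U_i$ and the outcomes does not depend on $t$. Under a uniform prior, the posterior is therefore uniform on the gap between consecutive $U_i$ that contains $t$, intersected with the prior interval.

Put $\underline q^2=\min_{|t-u_*|\le a}q'(t)^2$. A gap of length $s$ inside the prior interval has prior mass $s/(2a)$, and on it $q(t)$ has variance at least $\underline q^2s^2/12$. Consecutive pairs at distance $s$ have intensity $n(n-1)(1-s)^{n-2}$. For every $m$, the Bayes risk is thus at least
$$
\frac{\underline q^2}{24a}\,n(n-1)\int_0^{2a}(2a-s)s^3(1-s)^{n-2}\,ds\sim\frac{\underline q^2}{2n^2}.
$$
This completes the lower bound in (a). Letting $a\downarrow0$ completes that in (b).

The bound also holds if $x$ must be interior to the support. Mix $G_t$ with a vanishing proportion of the uniform law on $(x-1,x+1)$. For fixed $n$ and $m$, the targets converge and the laws converge in total variation. The risks of $J$-valued estimators therefore converge. ∎

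### A.2 Upper bounds in Theorem 2.2

Write $u=G(x)$, $Q=Q(\tau\mid x)$, $v=F(Q)$ and $\beta(y)=\partial_uH_\eta\{F(y)\mid u\}$, and take $\varepsilon\le c_0$. All weights below satisfy $L\asymp nh$, $L\le c_0n+1$ and $\max_kw_k\lesssim1/L$. Note that
$$
r\le h,\qquad \sqrt L/n\lesssim r,\qquad (Lm)^{-1/2}\lesssim r .
$$
The symbol $O_4$ denotes a bound in $L^4$.

**Step 1: expansion.** Let $O_1<\dots<O_n$ be the ordered values of $(U_i-u)\bmod1$. These are uniform order statistics. For $1\le k\le L$, put $\Delta_k=O_k$ and $\Delta_{-k}=O_{n+1-k}-1$. The errors $e_k=\Delta_k-s_k$ satisfy the standard beta moment bound $\|e_k\|_8\lesssim\sqrt{|k|}/n$.

Outside an event of probability $O(e^{-cn})$, we have $|\Delta_{\pm L}|\le2c_0$. The cluster labelled $k$ then has $U_k=u+\Delta_k$.

Put $B_w=\sum_kw_ke_k$. For bounded $\phi$, put
$$
N_w[\phi]=\sum_k\frac{w_k}m\sum_{j=1}^m\big[\phi(Y_{kj})-\mathbb E\{\phi(Y_{kj})\mid X_k\}\big],
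\qquad N_w(y)=N_w[\mathbb I_{[0,y]}].
$$
Then $B_w=O_4(r)$. Conditional independence gives $N_w[\phi]=O_4(r)$, and $N_w[\phi]$ is uncorrelated with $B_w$.

Taylor's theorem gives
$$
H_\eta\{F(y)\mid u+\Delta_k\}-H_\eta\{F(y)\mid u+s_k\}=\beta(y)e_k+O\{|e_k|(|e_k|+h)\}.
$$
Uniformly over $y\in J$ and the points $y_l$, it follows that
$$
S_w(y)=H_\eta\{F(y)\mid u\}+b_w\{\eta,F(y),u\}+N_w(y)+\beta(y)B_w+O_4(rh).
\tag{6}
$$
By Assumption 2.1(i), $b_w$ is Lipschitz with constant $O(h)$ on the compact sets involved. Each pilot has error $O_4(n^{-1/2})$. Substituting the pilots into $b_w$ therefore costs $O_4(hn^{-1/2})=O_4(r\sqrt h)$.

Define
$$
\mu(y)=\sum_k\bar w_k\big[H_\eta\{F(y)\mid u+s_k\}-H_\eta(v\mid u+s_k)\big],\qquad
\Xi(y)=S_{\bar w}(y)-\widehat\tau-\mu(y).
$$
Since $H_\eta(v\mid u)=\tau$, Equations (3) and (6) give
$$
\Xi(y)=N_{\bar w}(y)+\beta(y)B_{\bar w}
+\sum_la_l\big\{N_w(y_l)-N_{\bar w}(y_l)+\beta(y_l)(B_w-B_{\bar w})\big\}+O_4(r\sqrt h).
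\tag{7}
$$
The estimator (2) is the case $a_l=0$.

**Step 2: the rate.** On $J$, the function $\mu(y)$ has the sign of $y-Q$, and $|\mu(y)|\ge c|y-Q|$. By monotonicity of $S_{\bar w}$, for $s>0$,
$$
\widehat Q>Q+s\ \Rightarrow\ \Xi(Q+s)<-\mu(Q+s),\qquad
\widehat Q<Q-s\ \Rightarrow\ \Xi(Q-s)\ge-\mu(Q-s).
\tag{8}
$$
As $\Xi(y)=O_4(r)$, Markov's inequality gives
$$
P(|\widehat Q-Q|>tr)\lesssim t^{-4}.
\tag{9}
$$
Integrating this tail bound proves (a).

**Step 3: linearization.** For (b), a diagonal argument reduces the problem to arbitrary sequences of models in $\mathcal P_{\varepsilon_n}$ with $\varepsilon_n\to0$. Let $\beta_*$ and $\lambda$ be the values of $\beta(Q)$ and $f(Q)\partial_vH_\eta(v\mid u)$ at the centre. Then $q'(u_*)=-\beta_*/\lambda$. Since $h\to0$, we have $\mu(Q+tr)=\{\lambda+o(1)\}tr$ for fixed $t$.

Suppose that $\Xi(Q+tr)=\Xi_*+o_p(r)$ for every fixed $t$, where $\Xi_*=O_4(r)$ does not depend on $t$. By (8), for each $\delta\in(0,1)$ and $t>0$,
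$$
P(|\widehat Q-Q|>tr)\le P\{|\Xi_*|>(1-\delta)\lambda tr\}+o(1).
$$
Integrate against $2t\,dt$, using (9) for domination, and let $\delta\downarrow0$. This gives
$$
\mathbb E(\widehat Q-Q)^2\le\lambda^{-2}\,\mathbb E\,\Xi_*^2+o(r^2).
\tag{10}
$$

Put $W_j=\sum_{k\ge j}w_k$. By symmetry, $B_w$ is a combination of $2L$ distinct uniform spacings with coefficients $\pm W_j$. A spacing has second moment $2/\{(n+1)(n+2)\}$, and the product moment of two spacings is half of that. Hence
$$
\mathbb EB_w^2=\frac{2\sum_{j\ge1}W_j^2}{(n+1)(n+2)}.
\tag{11}
$$

**Step 4: the case $m/n^2\to\infty$.** Here (2) has $L=1$, and $N_{\bar w}=O_4(m^{-1/2})$ is negligible. Take $\Xi_*=\beta_*B_{\bar w}$. Equations (10) and (11) give the bound $\{1+o(1)\}q'(u_*)^2/(2n^2)$.

**Step 5: the case $m/n^2\to0$.** Let $s(Y)$ be the score for $u$ at the centre. There, $\mathbb Es(Y)^2=I$ and $\beta(y)=\mathbb E\{\mathbb I(Y\le y)s(Y)\}$.

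Constants and the admissible indicators $\mathbb I_{[0,y_l]}$ span a dense subspace of $L^2$. Fix $\delta>0$. Approximating $\beta_*s/I$ and rescaling yields $\phi=\sum_la_l\mathbb I_{[0,y_l]}$ such that, at the centre,
$$
\sum_la_l\beta(y_l)=\beta_*,\qquad \operatorname{Var}\phi(Y)\le(1+\delta)\beta_*^2/I .
$$
Put $\ell=n/\sqrt{mI}$ and fix $A>0$. On $1\le|k|\le A\ell$, take $\bar w$ constant and $w_k\propto e^{-|k|/\ell}$. The latter is the equivalent kernel of a first-derivative smoothing penalty (see Silverman, 1984).

In (7), the coefficient of $B_{\bar w}$ tends to zero. Also, $N_{\bar w}(Q+tr)-N_{\bar w}(Q)$ has variance $o(r^2)$. So (10) applies with
$$
\Xi_*=\beta_*B_w+N_w[\phi]+N_{\bar w}[\mathbb I_{[0,Q]}-\phi].
$$
For fixed $\phi$, the last term has second moment $O(r^2/A)$. The conditional variances of $\phi$ in the window converge in mean to its variance at the centre.

Let $n\to\infty$ and then $A\to\infty$. Riemann sums give $\ell\sum_kw_k^2\to1/4$ and $2\ell^{-1}\sum_jW_j^2\to1/4$. Up to a factor tending to one, $\mathbb E\,\Xi_*^2$ is therefore at most
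$$
\beta_*^2\left\{\frac{\ell}{4n^2}+\frac{1+\delta}{4\ell mI}\right\}\le\frac{(1+\delta)\beta_*^2}{2n\sqrt{mI}} .
$$
Since $\delta$ is arbitrary, (b) follows. ∎

### A.3 Properties of the three families and proof of Proposition 3.1

A dot denotes a directional derivative in the parameters. For a family in Table 1 and fixed $v$, put $\chi(u)=-\dot C(v\mid u)/\partial_uC(v\mid u)$. Then
$$
\chi=\frac{\dot\alpha-\dot z+\dot\theta\,\partial_\theta\Lambda/\Lambda'}{z'} .
$$
With $\nu=\Phi^{-1}(u)$ and $\varphi=\Phi'$, this gives
$$
\begin{aligned}
&\text{Gaussian:}&&\chi=(k_0+k_1\nu)\varphi(\nu),\qquad \chi'=k_1-k_0\nu-k_1\nu^2,\\
&\text{Frank:}&&\chi=k_0+k_1u,\\
&\text{Clayton:}&&\chi=u\big[k_0+k_1\log u-k_1\Upsilon\{(v^{-\theta}-1)u^\theta\}\big],
\end{aligned}
\tag{12}
$$
where $\Upsilon(s)=(1+s)\log(1+s)/\{\theta(1+\theta)s\}$.

In each case, $(\dot v,\dot\theta)\mapsto(k_0,k_1)$ is a linear bijection. Moreover, $k_1$ is a nonzero multiple of $\dot\theta$, with a factor that does not depend on $v$. The function $\Upsilon$ is smooth at $0$, and $\Upsilon'(0)\ne0$. In the Clayton case, therefore, $\chi'=k_1\log u+O(1)$ on $(0,1)$.

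Table 1 also shows that $\nabla_{v,\theta}C(v\mid u)$ is bounded in $u$, locally uniformly in $(v,\theta)$. Hence $\nabla_\eta T_\eta$ is bounded, and it vanishes at $0$ and $1$.

**Verification of Assumption 2.1.** Condition (i) is immediate from Table 1. Each $\Lambda$ has finite Fisher information $\iota$ for location. With $\iota_D$ and $z_D$ referring to $D$,
$$
I(u)=\frac{\pi'^2}{\pi(1-\pi)}+(1-\pi)\,T'^2\,\iota_D\,z_D'(T)^2 .
\tag{13}
$$
This proves (iii). It also shows that $I$ is bounded on $[1/2,1]$ when neither copula is Gaussian.

For (iv), Equation (12) shows that $\partial_\theta C(p\mid\cdot)$ and $\partial_\theta D(1/2\mid\cdot)$ do not vanish identically. For suitable $u_1,u_2$, the map
$$
\eta\mapsto\Big(p,\ \int_0^{u_1}C(p\mid u)\,du,\ \int_0^{u_2}D(1/2\mid t)\,dt\Big)
$$
therefore has a nonsingular triangular Jacobian at $\eta_*$. Its coordinates are
$$
P(Y=0),\qquad P(Y=0,\,U\le u_1),\qquad P\{F(Y)\le1/2,\,T(U)\le u_2\mid Y>0\}.
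$$
Estimate them from the $(X_i,Y_{i1})$, using empirical margins. The Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give errors $O_4(n^{-1/2})$, uniformly in $G$ and $F$. Minimum distance over a small ball then yields the required pilot.

**Proof of Proposition 3.1.** Put
$$
\Gamma(\eta,u,t)=D^{-1}\Big\{\frac{\tau-\pi_\eta(u)}{1-\pi_\eta(u)}\,\Big|\,t;\theta_2\Big\}.
$$
With probability tending to one, the interpolation in $\bar Q$ is inactive. Then $\bar Q=\widehat F^{-1}[\Gamma\{\widehat\eta,\widehat G(x),\widehat G^+(x)\}]$, where $\widehat G^+$ estimates $T\circ G$.

Let $\mathbb G_n$ be the empirical process of the $U_i$. Conditional outcome noise in the pooled margins is $O_p\{(nm)^{-1/2}\}$, which is negligible. Up to $o_p(1)$, the root-$n$ errors of $\widehat G(x)$, $\widehat G^+(x)$ and $\widehat F(Q+s/\sqrt n)$, for fixed $s$, are therefore
$$
Z_1=\mathbb G_n\mathbb I_{[0,u]},\qquad
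Z_2=\mathbb G_n[T'\{\mathbb I_{[0,u]}-T(u)\}],\qquad
Z_3=\mathbb G_n[T'\{D(v\mid T)-v\}].
$$
The delta method and monotone inversion give
$$
\sqrt n f(Q)(\bar Q-Q)=\Gamma_uZ_1+\Gamma_tZ_2-Z_3+\Gamma_\eta\sqrt n(\widehat\eta-\eta)+o_p(1).
$$
Subtract these expansions at $u=u_*+\delta$ and $u=u_*$. The coefficients are Lipschitz in $u$, the derivative $\partial_vD$ is bounded, and $\Gamma_u+\Gamma_tT'=f(Q)q'$. The difference is thus
$$
f(Q)q'(u_*)\,\mathbb G_n\mathbb I_{(u_*,u_*+\delta]}+\delta R_n+o_p(1),
$$
with $R_n$ tight uniformly in $\delta$. The first term has a normal limit with standard deviation of order $\sqrt\delta$. For small fixed $\delta$, the difference is not $o_p(1)$. ∎

### A.4 What the outcome curve determines

Put
$$
\gamma_\xi(u)=\big(\pi_\eta(u),\,H_\eta(v_1\mid u),\,H_\eta(v_2\mid u)\big).
$$
Since $\pi_\eta'\ne0$, this curve is the graph of an analytic function $R_\xi:\pi_\eta((0,1))\to\mathbb R^2$. Let $K(a)$ be the $2\times5$ matrix $\nabla_\xi R_\xi(a)$ at $\xi_*$.

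Choose a smooth nonzero function $\omega\ge0$ with compact support in $\pi_{\eta_*}((0,1))$, and define
$$
M=\int_0^1(\omega K^\top K)\{\pi_{\eta_*}(u)\}\,du .
$$
Let $\mathcal E=\{1\}$ if $C$ is Clayton, and $\mathcal E=\{0,1\}$ if $C$ is Frank. At each $e\in\mathcal E$, the derivative $\pi'(e)$ is finite and nonzero, and $T'(e)>0$.

**Lemma A.1.** Suppose that $M\dot\xi=0$. If either copula is Gaussian, then $\dot\xi=0$. If neither is Gaussian, the same conclusion holds provided that $\dot\pi(e)=0$ for all $e\in\mathcal E$.

*Proof.* We have $K\dot\xi=0$ where $\omega>0$, and hence everywhere by analyticity. Let $\chi$ be the function (12) for $C$ at $p$, and let $\zeta_l$ be the corresponding function for $D$ at $v_l$.

The $l$th component of $R_\xi(a)$ is $a+(1-a)D[v_l\mid T\{\pi^{-1}(a)\}]$. The directional derivative of $\pi^{-1}(a)$ at $a=\pi(u)$ is $\chi(u)$. Thus $K\dot\xi=0$ means that
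$$
\zeta_l\circ T=\dot T+T'\chi,\qquad l=1,2.
\tag{14}
$$
In particular, $\zeta_1=\zeta_2=:\zeta$. From $T'=(1-\pi)/(1-p)$ we get $\dot T'+T''\chi=T'\dot p/(1-p)$. Differentiating (14) therefore gives
$$
\zeta'\{T(u)\}=\chi'(u)+\frac{\dot p}{1-p}.
\tag{15}
$$
We first show that $\chi'$ is constant.

- If $D$ is Frank, then $\zeta'$ is constant, and (15) applies.
- If $D$ is Clayton, the equality $\zeta_1=\zeta_2$ says that $k_1[\Upsilon\{(v_1^{-\theta}-1)t^\theta\}-\Upsilon\{(v_2^{-\theta}-1)t^\theta\}]$ is constant in $t$. Since $\Upsilon'(0)\ne0$ and $v_1\ne v_2$, we get $k_1=0$. Again $\zeta'$ is constant.
- If $D$ is Gaussian and $C$ is not, then $\chi'$ is bounded near $1$, and hence so is $\zeta'$. By (12), $\zeta=0$.
- If both are Gaussian, put $\rho=\theta_1/\sqrt{1-\theta_1^2}$ and $\nu^+=\Phi^{-1}[T\{\Phi(\nu)\}]$. The density of $T\circ\Phi$ is proportional to $\varphi(\nu)\Phi\{\rho\nu-\alpha(p)\}$. Its logarithmic tails show that $\nu^+/\nu$ tends to $1$ at one end of $\mathbb R$ and to $\sqrt{1+\rho^2}$ at the other. Equation (15) equates a polynomial in $\nu^+$ with a polynomial in $\nu$, so they have a common degree $j$. If $j\ge1$, comparing leading terms at the two ends gives $(1+\rho^2)^{j/2}=1$, which is impossible.

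Next we show that $\chi=0$. By (12), a constant $\chi'$ means that $\chi=0$ for Gaussian $C$, that $\chi=k_0u$ for Clayton $C$, and that $\chi$ is affine for Frank $C$. In the last two cases, it suffices to show that $\chi$ vanishes on $\mathcal E$. If $D$ is Gaussian, this follows from (14), because $\zeta=0$ and $\dot T(e)=0$. Otherwise it is the hypothesis $\dot\pi(e)=0$.

Hence $\dot p=\dot\theta_1=0$, and so $\dot T=0$. Equation (14) now gives $\zeta_l=0$, which implies $\dot\theta_2=\dot v_l=0$. ∎

### A.5 Upper bounds in Theorem 3.2

In (c), the sample proportion of zeros has risk at most $1/n$. In (a) and (b), the pilot suffices when $m$ is bounded. We may therefore assume that $m\ge m_0$ for a large constant $m_0$. The derivative bounds below are computed on one fixed small ball, so they do not depend on $\varepsilon$.

**Step 1: an unbiased equation with small variance.** Let $A_i=(\widehat H_i(0),\widehat H_i(y_1),\widehat H_i(y_2))$. Given $X_i$, this is an average of $m$ independent random vertices of a tetrahedron, with mean $\gamma_\xi(U_i)$. For $a\in[0,1]$ and $b\in\mathbb R^2$, define
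$$
g_\xi(a,b)=\omega(a)K(a)^\top\{b-R_\xi(a)\},
$$
extended by zero off the support of $\omega$. For $\xi$ near $\xi_*$, this function is smooth in all arguments, and $g_\xi\circ\gamma_\xi=0$.

We remove the incidental-parameter bias (Neyman and Scott, 1948) by exact centring. Put
$$
\mu_m(\xi)=\mathbb E_\xi g_\xi(A_1),\qquad
\Psi(\xi')=\frac1n\sum_{i=1}^ng_{\xi'}(A_i)-\mu_m(\xi').
$$
The function $\mu_m$ is known, because the law of $A_1$ depends only on $\xi$ and $m$. Since $\|g_\xi(A_i)\|\lesssim\|A_i-\gamma_\xi(U_i)\|$, the true parameter satisfies
$$
\mathbb E\|\Psi(\xi)\|^2\lesssim\frac1{nm}.
\tag{16}
$$

**Step 2: $\mu_m$ has Lipschitz constant $O(m^{-1/2})$.** Let $\mathsf B_mg(\gamma)$ be the expectation of $g$ at such an average with mean $\gamma$. Then
$$
\mu_m(\xi)=\int_0^1(\mathsf B_mg_\xi-g_\xi)\{\gamma_\xi(u)\}\,du .
$$
Let $e,e'$ be vertices, and let $\Sigma$ be a sum of $m-1$ draws. The derivative of $\mathsf B_mg$ in the direction $e-e'$ is
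$$
m\,\mathbb E\Big[g\Big(\frac{\Sigma+e}m\Big)-g\Big(\frac{\Sigma+e'}m\Big)\Big]=\nabla g(\gamma)(e-e')+O(m^{-1/2}).
$$
Also, $\nabla_\xi$ commutes with $\mathsf B_m$. Hence $\mathsf B_mg_\xi-g_\xi$ has Lipschitz constant $O(m^{-1/2})$ jointly in $(\xi,\gamma)$.

It remains to bound $\int_0^1\|\nabla_\xi\gamma_\xi\|\,du$. By Appendix A.3, every term of the gradient is bounded except possibly $(1-\pi)\,\partial_tD(v_l\mid T)\,\nabla_\eta T$. Substitute $t=T(u)$ and use the monotonicity of $D(v_l\mid t)$ in $t$. The integral of this term is then at most a constant times $\int_0^1|\partial_tD|\,dt\le1$.

**Step 3: proof of (a).** Uniformly over the $\varepsilon$-ball, the Jacobian of $n^{-1}\sum_ig_{\xi'}(A_i)$ is
$$
-\frac1n\sum_i(\omega K^\top K)\{\widehat H_i(0)\}+O(\varepsilon).
$$
The average in this display has bounded independent terms and mean $M+O(\varepsilon+m^{-1/2})$.

By Lemma A.1, the smallest singular value $\sigma$ of $M$ is positive. Choose $\varepsilon$ small and $m_0$ large. By Step 2 and Hoeffding's inequality, the map $\xi'\mapsto\Psi(\xi')+M\xi'$ is $(\sigma/2)$-Lipschitz on the ball, except on an event of probability $O(e^{-cn})$.

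Let $\widehat\xi$ minimize $\|\Psi\|$ over the ball. Off that event,
$$
\frac\sigma2\|\widehat\xi-\xi\|\le\|\Psi(\widehat\xi)-\Psi(\xi)\|\le2\|\Psi(\xi)\| .
$$
Together with (16) and the boundedness of the ball, this proves the upper bound in (a).

**Step 4: proof of (b).** Put $L=\lceil nh/4\rceil$, and let $[k]$ denote the cluster with the $k$th largest covariate. Define
$$
\widehat\pi_1=\frac1L\sum_{k=1}^L\big\{\widehat H_{[k]}(0)-\pi_{\tilde\eta}(1-s_k)+\pi_{\tilde\eta}(1)\big\}.
$$
The function $\pi_\eta(u)$ is smooth up to $u=1$. The error $\widehat\pi_1-\pi_\eta(1)$ is the sum of outcome noise, order-statistic fluctuations and pilot error. Their $L^2$ norms are $O\{(Lm)^{-1/2}\}$, $O(\sqrt L/n)$ and $O(hn^{-1/2})$, respectively, and each is $O(r)$. For Frank $C$, define $\widehat\pi_0$ symmetrically.

Append the coordinates $\widehat\pi_e-\pi_{\eta'}(e)$, $e\in\mathcal E$, to $\Psi(\xi')$. Append the rows $\nabla_\xi\pi_\eta(e)$, evaluated at $\xi_*$, to $M$. By Lemma A.1, the enlarged matrix is injective. Step 3 now gives risk $O(r^2+e^{-cn})=O(r^2)$.

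**Step 5: proof of (d).** The map $(\xi',u)\mapsto\gamma_{\xi'}(u)$ extends continuously to $u\in[0,1]$. Let $\widehat\xi$ minimize $\sum_i\min_u\|A_i-\gamma_{\xi'}(u)\|$ over the ball. As $m\to\infty$, we have $A_i\to\gamma_\xi(U_i)$ almost surely. Every limit point $\xi'$ of $\widehat\xi$ therefore satisfies
$$
\gamma_\xi(U_i)\in\gamma_{\xi'}([0,1]),\qquad i=1,\dots,n.
\tag{17}
$$

The map $\xi'\mapsto\int_0^1(\omega K^\top R_{\xi'})\{\pi_{\eta_*}(u)\}\,du$ has Jacobian $M$ at $\xi_*$, so it is injective on a small ball. For $\xi'\ne\xi$, the analytic function $u\mapsto(R_{\xi'}-R_\xi)\{\pi_\eta(u)\}$ is thus not identically zero on its interval of definition. At each of its zeros, some component $\varrho$ satisfies $\partial_u^j\varrho=0\ne\partial_u^{j+1}\varrho$ for some $j\ge0$.

By the implicit function theorem, these zeros lie on countably many smooth graphs $u=u(\xi')$. Intersections at the endpoints of the curve, where $\pi_\eta(u)$ equals $\pi_{\eta'}(0)$ or $\pi_{\eta'}(1)$, also lie on smooth graphs.

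Consequently, the vectors $(U_1,\dots,U_n)$ that satisfy (17) for some $\xi'\ne\xi$ lie in countably many smooth images of open subsets of $\mathbb R^5$. For $n\ge6$ this is a null set. Hence $\widehat\xi\to\xi$ almost surely. ∎

### A.6 Lower bounds in Theorem 3.2

**Part (a).** Take $G$ uniform and vary only $p$. One outcome, together with its covariate, has information
$$
\int_0^1\frac{(\partial_p\pi)^2}{\pi(1-\pi)}\,du+\iota_D\int_0^1(1-\pi)\,z_D'(T)^2(\partial_pT)^2\,du .
\tag{18}
$$
The Cauchy–Schwarz inequality gives $\Lambda'^2\le\iota\Lambda(1-\Lambda)$, so the first term is bounded.

Define $g$ by $g\{T(u)\}=\partial_p\log T'(u)=1/(1-p)-\partial_p\pi/(1-\pi)$. Then
$$
\partial_pT(u)=\int_0^{T(u)}g,\qquad \int_0^1g=0,\qquad \int_0^1g^2\lesssim1,
$$
where the last bound follows from the first term of (18).

All three families satisfy $|z'(t)|\lesssim1/\{t(1-t)\}$. Substitute $t=T(u)$ in the second term of (18), and apply Hardy's inequality $\int_0^1(t^{-1}\int_0^tg)^2\,dt\le4\int_0^1g^2$ at each endpoint. This bounds the second term. The total information is thus $O(nm)$, and (4) with a fixed small $a$ proves the claim.

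**Part (b).** We use the closure of the Clayton and Frank families under truncation of one variable. This property is known (see Mesiar et al., 2008; Durante and Jaworski, 2012), and it can be read from Table 1. Replacing $u$ by $\kappa u$ adds a constant to $z$ in the Clayton case, and replaces $\theta$ by $\kappa\theta$ in $z$ in the Frank case. The remaining change in $\alpha$ is absorbed by an increasing homeomorphism of $v$.

Start from a model at $\xi_*$ with $G$ uniform, and condition on $U\le1-t$. Among positive outcomes, this conditions on $T(U)\le T(1-t)$. Both parts therefore stay in their families, and the new parameter tends to $\xi_*$ as $t\to0$. The new probability of a zero is $p_t=(1-t)^{-1}\int_0^{1-t}\pi$. Strict monotonicity gives $\pi(1)\ne p$, so $|p_t-p|\asymp t$.

We now choose the covariate scale so as to hide the truncation. Put $b=h/2$ and $t=r/4\le b/2$, and define
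$$
\varsigma(s)=s-\frac tb\,(s-1+b)_+,\qquad 0\le s\le1 .
$$
Let $X$ have distribution function $\varsigma/(1-t)$. Given $X=s$, let the outcomes have the original conditional law at $u=\varsigma(s)$. This is the truncated model, and it belongs to $\mathcal Q_\varepsilon$ for large $n$.

Let $\mathsf H^2$ denote one minus the Hellinger affinity. The two covariate laws have $\mathsf H^2\lesssim t^2/b$. The two conditional laws of one outcome agree for $s\le1-b$. Elsewhere they have $\mathsf H^2\lesssim t^2$, by (13). Affinities multiply over independent outcomes, so one cluster has
$$
\mathsf H^2\lesssim\frac{t^2}b+b\min(1,mt^2)\lesssim\frac1n .
$$
The last step uses $bmt^2\asymp1/n$ when $m\le n^2$, and $b\asymp1/n$ otherwise.

The affinity $\mathcal A$ of the two full experiments $P$ and $P'$ is therefore bounded away from zero. By the Cauchy–Schwarz inequality, $\int\min(dP,dP')\ge\mathcal A^2/2$. Every estimator then has maximum risk at least
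$$
\frac{(p_t-p)^2}4\int\min(dP,dP')\gtrsim r^2 .
$$

**Part (c).** Let $X\sim N(t,1)$ and $P(Y=0\mid X=s)=\Phi\{\alpha(p)-\rho s\}$, where $\rho=\theta_1/\sqrt{1-\theta_1^2}$. This is a Gaussian occurrence model with the same $\theta_1$, whose probability of a zero satisfies $\alpha(p_t)=\alpha(p)-\rho t$. Complete it with a fixed $F$ and $\theta_2$.

Given the covariates, the law of the indicators does not depend on $t$. The covariates and indicators thus carry information exactly $n$, whatever the value of $m$. Since $dp_t/dt\ne0$, inequality (4) gives a lower bound of order $1/n$. ∎
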